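\documentclass[a4paper,11pt]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\ared}{\operatorname{ared}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\X}{\mathcal{X}^*}
\setlist[enumerate]{label=(\alph*)}

\begin{document}

\title{A Sharp Parameter Threshold for the Convergence of Bounded Regularized Proximal Newton Iterates under the Kurdyka--\L ojasiewicz Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small\noindent
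The regularized proximal quasi-Newton method of Kanzow and Lechner minimizes the sum of a smooth function and a real-valued convex function. It multiplies its regularization parameter by $\sigma_1<1$ after each accepted step whose ratio of actual to predicted reduction exceeds $c_2$. Their convergence theorem for the entire sequence assumes an error bound and uniformly positive definite model matrices. We show how far the second assumption can be weakened.
(a) With exact Hessians, every bounded sequence of iterates converges on every Kurdyka--\L ojasiewicz (KL) problem with a $C^2$ smooth part if and only if $\sigma_1+c_2\geq 1$. Below this threshold, there is a problem in two variables which satisfies the error bound and on which the iterates accumulate at two global minimizers, from an open set of starting points.
(b) With zero model matrices, convergence can fail under the error bound for every admissible choice of the parameters.
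(c) For bounded iterates and matrices on KL problems with a locally Lipschitz gradient, a lower eigenvalue bound proportional to the $\gamma$-th power of the residual guarantees convergence if and only if $\gamma<1$. In the same setting, positive semidefiniteness together with the secant equation is also sufficient.
\end{abstract}

{\small\noindent\textbf{\textit{AMS Subject Classifications---}} 49M15, 65K05, 90C26, 90C30, 90C53}

\section{Introduction}

The subject of this paper is the composite problem
\begin{equation}\label{eq:problem}
	\min_x \psi(x):=f(x)+\varphi(x)
\end{equation}
with a continuously differentiable, possibly nonconvex function $f:\R^n\to\R$ and a convex function $\varphi:\R^n\to\R$. Typical instances combine a least squares, logistic or Student's $t$-loss with the $\ell_1$-norm or a group norm.

Proximal Newton-type methods \cite{LSS} replace $f$ by a quadratic model and keep $\varphi$ unchanged. Kanzow and Lechner \cite{KL} use the model matrix $B_k+\mu_kI$, where $B_k$ approximates the Hessian and $\mu_k>0$ takes the place of a line search. This parameter is increased after a rejected step. It is multiplied by $\sigma_1\in(0,1)$ after an accepted step which achieves more than a fraction $c_2\in(0,1)$ of the predicted reduction. In particular, $\mu_k$ may tend to zero.

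Two kinds of results are given in \cite{KL}. If $\{B_k\}$ is bounded, $\psi$ is bounded from below and $\nabla f$ is uniformly continuous, the proximal residual $r(x^k)$ tends to zero \cite[Theorem 4.6]{KL}. The iterates have finite length, and hence converge, if in addition $\nabla f$ is Lipschitz continuous, the error bound conditions of Luo and Tseng \cite{LT} hold, and
\begin{equation}\label{eq:upd}
	B_k\succeq mI\quad\text{for some }m>0\text{ and all }k,
\end{equation}
see \cite[Theorem 5.5]{KL}. Condition \eqref{eq:upd} generally fails for exact Hessians of nonconvex or rank-deficient losses and for SR1 matrices. We ask how far it can be weakened.
\bigskip

\noindent
Related convergence theorems for the entire sequence also keep the model away from degeneracy. Tseng and Yun \cite{TY} assume uniform positive definiteness. The abstract framework of Attouch, Bolte and Svaiter \cite{ABS}, based on the Kurdyka--\L ojasiewicz (KL) property, needs a decrease proportional to the squared step length. The recent successor of \cite{KL} by vom Dahl, De Marchi and Kanzow \cite{DDK} obtains this decrease by imposing $\mu_k\geq\mu_{\min}>0$. The Newton methods in \cite{YZS,LPWY,DK} tie the regularization to a power of the residual.

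There is a reason to expect that the method in \cite{KL} needs no such safeguard. It rejects a step $d^k$ unless the predicted reduction exceeds a fixed multiple of $\|d^k\|\,\|r(x^k)\|$. For $\varphi=0$, this gives the strong descent condition of Absil, Mahony and Andrews \cite{AMA}. Bounded iterates on analytic functions then converge, whatever the matrices and parameters are.

We show that the composite case behaves differently. Our main result, Corollary~\ref{cor:threshold}, concerns $B_k=\nabla^2f(x^k)$. All bounded sequences of iterates on all KL problems with $f\in C^2$ converge if and only if
\begin{equation}\label{eq:threshold}
	\sigma_1+c_2\geq 1.
\end{equation}
The values $\sigma_1=0.5$, $c_2=0.9$ used in \cite{KL} satisfy \eqref{eq:threshold}, whereas the equally admissible values $\sigma_1=0.1$, $c_2=0.75$ do not. Sufficiency extends to bounded matrices which satisfy the Dennis--Mor\'e condition \cite{DM}.

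For arbitrary bounded matrices, no choice of parameters helps, since convergence can already fail for $B_k=0$. We therefore give two further substitutes for \eqref{eq:upd}. They are valid for all parameters, provided that the iterates and matrices are bounded, $\nabla f$ is locally Lipschitz continuous and $\psi$ is a KL function. The first covers positive semidefinite secant matrices. The second is $B_k+\mu_kI\succeq m\|r(x^k)\|^\gamma I$ with $\gamma<1$, and we show that $\gamma=1$ is not enough.

Our counterexamples satisfy every hypothesis of \cite[Theorem 5.5]{KL} except \eqref{eq:upd}. The idea of a cycle in which one coordinate contracts geometrically is taken from the examples of Powell \cite{Pow84}, Dai \cite{Dai} and Mascarenhas \cite{Mas} for conjugate gradient and BFGS methods. In those examples, the accumulation points are not stationary. Here they are global minimizers of a function with KL exponent $1/2$.

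Section~\ref{sec:prelims} collects the results quoted from the literature, and Section~\ref{sec:method} recalls the method. The sufficient conditions are proved in Section~\ref{sec:conv}, and the counterexamples are constructed in Section~\ref{sec:examples}. Section~\ref{sec:final} discusses the scope of the results.

Notation: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. For symmetric matrices, $A\succeq B$ ($A\succ B$) means that $A-B$ is positive semidefinite (definite).

\section{Preliminaries}\label{sec:prelims}

We write $\partial\psi(x):=\nabla f(x)+\partial\varphi(x)$ and $\vartheta(x):=\dist(0,\partial\psi(x))$. A point $x$ is \emph{stationary} if $0\in\partial\psi(x)$, and $\X$ denotes the set of these points. For $\lambda>0$, let
$$
	\prox_\varphi(x):=\underset{y}{\arg\min}\big\{\varphi(y)+\tfrac12\|y-x\|^2\big\},\qquad
	r_\lambda(x):=\prox_{\varphi/\lambda}\big(x-\tfrac1\lambda\nabla f(x)\big)-x,
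$$
and $r:=r_1$. Each residual $r_\lambda$ is continuous and vanishes exactly on $\X$.

\begin{prop}\label{prop:basic}
	Let $\varphi:\R^n\to\R$ be convex.
	\begin{enumerate}
		\item The mapping $\partial\varphi$ is monotone, has nonempty values, and is bounded on bounded sets \cite[Sections 23 and 24]{Roc}.
		\item The mapping $\prox_\varphi$ is nonexpansive, and $p=\prox_\varphi(x)$ if and only if $x-p\in\partial\varphi(p)$ \cite[Theorems 6.39 and 6.42]{Beck}.
		\item For fixed $x$, $\|r_\lambda(x)\|$ is nonincreasing and $\lambda\|r_\lambda(x)\|$ is nondecreasing in $\lambda$ \cite[Theorem 10.9]{Beck}.
	\end{enumerate}
\end{prop}

\noindent
A \emph{desingularizing function} is a continuous concave function $\chi:[0,\eta)\to[0,\infty)$ with $\chi(0)=0$ which has a positive continuous derivative on $(0,\eta)$. We call $\psi$ a \emph{KL function} if every $\bar x$ has a neighbourhood on which
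\begin{equation}\label{eq:KL}
	\chi'\big(\psi(x)-\psi(\bar x)\big)\,\vartheta(x)\geq1\quad\text{whenever}\quad 0<\psi(x)-\psi(\bar x)<\eta
\end{equation}
for some desingularizing function $\chi$. Continuous subanalytic functions have this property \cite{BDL}, which covers the instances mentioned in the introduction. The following conditions are those of \cite[Assumption 5.4]{KL}.

\begin{ass}\label{ass:EB}
	The function $\psi$ is bounded from below, $\X\neq\emptyset$, and the following hold:
	\begin{enumerate}
		\item For each level $\ell$, there are $\tau,\varepsilon>0$ such that $\psi(x)\leq\ell$ and $\|r(x)\|\leq\varepsilon$ imply $\dist(x,\X)\leq\tau\|r(x)\|$.
		\item The distances between stationary points with different objective values are bounded away from zero.
	\end{enumerate}
\end{ass}

\begin{prop}\label{prop:KL}
	Let $\nabla f$ be locally Lipschitz continuous.
	\begin{enumerate}
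		\item Under Assumption~\ref{ass:EB}, $\psi$ is a KL function with exponent $1/2$, i.e., $\chi$ can be taken as a multiple of the square root \cite[Theorem 4.1]{LP}.
		\item If $\psi$ is a KL function which is constant on a compact set $\Omega$, then \eqref{eq:KL} holds for $\bar x\in\Omega$ with a single $\chi$ on a neighbourhood of $\Omega$ \cite[Lemma 6]{BST}.
	\end{enumerate}
\end{prop}

\section{The Regularized Proximal Quasi-Newton Method}\label{sec:method}

For an iterate $x^k$, a symmetric matrix $B_k$ and $\mu_k>0$, put $H_k:=B_k+\mu_kI$ and
$$
	q_k(d):=f(x^k)+\nabla f(x^k)^Td+\tfrac12d^TB_kd+\varphi(x^k+d),\qquad
	\hat q_k(d):=q_k(d)+\tfrac12\mu_k\|d\|^2.
$$
A trial step $d^k$ has the predicted reduction $\pred_k:=\psi(x^k)-q_k(d^k)$ and the actual reduction $\ared_k:=\psi(x^k)-\psi(x^k+d^k)$. We also write $y^k:=\nabla f(x^k+d^k)-\nabla f(x^k)$. The following is \cite[Algorithm 3.1]{KL} with an exact termination test.

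\begin{alg}[Regularized Proximal Quasi-Newton Method]\label{alg}
\leavevmode
\begin{itemize}[leftmargin=3em]
	\item[(S.0)] The data are $x^0\in\R^n$, $\mu_0>0$, $p_{\min},c_1\in(0,\frac12)$, $c_2\in(c_1,1)$ and $0<\sigma_1<1<\sigma_2$. Let $k:=0$.
	\item[(S.1)] Stop if $r(x^k)=0$.
	\item[(S.2)] Select a symmetric $B_k$ and compute a global minimizer $d^k$ of $\hat q_k$. Accept the step if this minimizer exists and
	\begin{equation}\label{eq:test}
		\pred_k>p_{\min}\|d^k\|\,\|r(x^k)\|,\qquad \rho_k:=\ared_k/\pred_k>c_1.
	\end{equation}
	\item[(S.3)] If the step is accepted, let $x^{k+1}:=x^k+d^k$, and let $\mu_{k+1}:=\sigma_1\mu_k$ if $\rho_k>c_2$ and $\mu_{k+1}:=\mu_k$ otherwise. If it is not accepted, let $x^{k+1}:=x^k$ and $\mu_{k+1}:=\sigma_2\mu_k$.
	\item[(S.4)] Increase $k$ by one and return to (S.1).
\end{itemize}
\end{alg}

\noindent
Parameters as in (S.0) are called \emph{admissible}. As in \cite{KL}, an accepted iteration with $\rho_k>c_2$ is called \emph{highly successful}.

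Two differences from the method in \cite{DDK} matter here. That method resets $\mu_k$ into a fixed interval $[\mu_{\min},\mu_{\max}]$ after each accepted step, and it does not use the first test in \eqref{eq:test}. Our counterexamples rely on $\mu_k\to0$, and our positive results use that test in place of a lower bound on $\mu_k$.

The next statements hold without any definiteness assumption.

\begin{lem}\label{lem:step}
	Let $d^k$ be a global minimizer of $\hat q_k$. Then:
	\begin{enumerate}
		\item $-\nabla f(x^k)-H_kd^k\in\partial\varphi(x^k+d^k)$, hence $\vartheta(x^k+d^k)\leq\|y^k-H_kd^k\|$.
		\item $\pred_k\geq\frac12(d^k)^TH_kd^k$.
		\item $\pred_k\geq\psi(x^k)-\hat q_k(d)+\frac12\mu_k\|d^k\|^2$ for all $d\in\R^n$. In particular, $\pred_k\geq\frac12\mu_k\|d^k\|^2$.
	\end{enumerate}
\end{lem}

\begin{proof}
	Part (a) is the optimality condition. It gives $\varphi(x^k)-\varphi(x^k+d^k)-\nabla f(x^k)^Td^k\geq(d^k)^TH_kd^k$, and (b) follows from $B_k\preceq H_k$. Part (c) restates $\hat q_k(d^k)\leq\hat q_k(d)$, and the special case is $d=0$.
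\end{proof}

\section{Convergence Without Uniform Positive Definiteness}\label{sec:conv}

Throughout this section, we work in the following setting.

\begin{ass}\label{ass:main}
	The gradient $\nabla f$ is locally Lipschitz continuous, $\psi$ is a KL function, Algorithm~\ref{alg} does not stop, and the sequences $\{x^k\}$ and $\{B_k\}$ are bounded.
\end{ass}

\noindent
Let $X$ be a closed ball containing all points within distance one of an iterate, and let $L$ be a Lipschitz constant of $\nabla f$ on $X$. Choose $M$ and $G$ with $\|B_k\|\leq M$ and $\vartheta(x^k)\leq G$ for all $k$. We need four preparatory results. The first one adapts \cite[Proposition 5.3]{KL} to indefinite matrices.

\begin{lem}\label{lem:mu}
	There is $\bar\mu$ with $\mu_k\leq\bar\mu$ for all $k$, and infinitely many steps are accepted.
\end{lem}

\begin{proof}
	Let $\mu_k\geq M+G+1$. Then $\hat q_k$ is strongly convex, and $d^k\neq0$ because $x^k$ is not stationary. Lemma~\ref{lem:step}(a) and the monotonicity of $\partial\varphi$ give $(\mu_k-M)\|d^k\|^2\leq G\|d^k\|$, so $\|d^k\|\leq1$. Therefore
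	$$
		|\ared_k-\pred_k|\leq\tfrac12(L+M)\|d^k\|^2.
	$$
	Moreover, $x^k+d^k=\prox_\varphi\big(x^k-\nabla f(x^k)-(H_k-I)d^k\big)$, and nonexpansiveness yields
	$$
		\|r(x^k)\|\leq\|d^k\|+\|(H_k-I)d^k\|\leq(\mu_k+M)\|d^k\|.
	$$
	With $\pred_k\geq\frac12\mu_k\|d^k\|^2$, we obtain
	$$
		\rho_k\geq1-\frac{L+M}{\mu_k},\qquad
		\pred_k\geq\frac{\mu_k}{2(\mu_k+M)}\|d^k\|\,\|r(x^k)\|.
	$$
	Since $p_{\min}<\frac12$, there is $\hat\mu$ such that each step with $\mu_k\geq\hat\mu$ is accepted. Thus $\bar\mu:=\max\{\mu_0,\sigma_2\hat\mu\}$ is an upper bound. If only finitely many steps were accepted, we would have $\mu_k\to\infty$.
\end{proof}

\noindent
Rejected iterations do not move the iterate. We delete them and use the index $j=0,1,\dots$ for the data of the accepted ones. Then $x^{j+1}=x^j+d^j$ and
\begin{equation}\label{eq:muj}
	\mu_{j+1}\geq\sigma_1\mu_j\ \text{ for all }j,\qquad \mu_{j+1}\geq\mu_j\ \text{ if }\rho_j\leq c_2.
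\end{equation}
The values $\psi(x^j)$ decrease strictly to a finite limit $\psi^*$. The gaps $\Delta_j:=\psi(x^j)-\psi^*>0$ satisfy
\begin{equation}\label{eq:decrease}
	c_1\pred_j\leq\Delta_j-\Delta_{j+1}\leq\Delta_j.
\end{equation}
We compare $d^j$ with a proximal gradient step. Fix $\lambda:=\max\{1,L,G,M+\bar\mu\}$ and define
\begin{gather*}
	e^j:=r_\lambda(x^j)\neq0,\qquad z^j:=x^j+e^j,\qquad \zeta_j:=\psi(z^j)-\psi^*,\\
	\Gamma_j:=\varphi(x^j)-\varphi(z^j)-\nabla f(x^j)^Te^j-\tfrac\lambda2\|e^j\|^2.
\end{gather*}
Here $\Gamma_j$ is the difference between $\psi$ and its forward-backward envelope \cite{STP} at $x^j$.

\begin{lem}\label{lem:compare}
	The following estimates hold:
	\begin{enumerate}
		\item $\frac\lambda2\|e^j\|^2\leq\Gamma_j\leq\vartheta(x^j)\|e^j\|$.
		\item $\pred_j\geq\Gamma_j+\frac12\mu_j\|d^j\|^2$ and $\pred_j\geq p_{\min}\|d^j\|\,\|e^j\|$.
		\item $0\leq\Delta_j-\zeta_j\leq\Gamma_j+\lambda\|e^j\|^2\leq3\Gamma_j$.
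		\item $e^j\to0$, and there are a desingularizing function $\chi$ on $[0,\eta)$ and an index $J$ with $\Delta_J<\eta$ such that $2\lambda\|e^j\|\chi'(\zeta_j)\geq1$ whenever $j\geq J$ and $\zeta_j>0$.
	\end{enumerate}
\end{lem}

\begin{proof}
	(a) By the definition of $e^j$,
	\begin{equation}\label{eq:zopt}
		-\nabla f(x^j)-\lambda e^j\in\partial\varphi(z^j).
	\end{equation}
	The subgradient inequality at $z^j$ gives the lower bound. The one at $x^j$ gives $\Gamma_j\leq\vartheta(x^j)\|e^j\|-\frac\lambda2\|e^j\|^2$. Together, they also show $\|e^j\|\leq G/\lambda\leq1$, so $z^j\in X$.

	(b) Since $H_j\preceq\lambda I$, we have $\hat q_j(e^j)\leq\psi(x^j)-\Gamma_j$, and Lemma~\ref{lem:step}(c) gives the first estimate. The second follows from \eqref{eq:test}, because $\|e^j\|\leq\|r(x^j)\|$ by Proposition~\ref{prop:basic}(c).

	(c) We have $\Delta_j-\zeta_j=\Gamma_j+\frac\lambda2\|e^j\|^2-\big[f(z^j)-f(x^j)-\nabla f(x^j)^Te^j\big]$. The bracket has absolute value at most $\frac\lambda2\|e^j\|^2$. Now use (a).

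	(d) Parts (a), (b) and \eqref{eq:decrease} imply $e^j\to0$. The set $\Omega$ of accumulation points of $\{x^j\}$ is compact, $\psi=\psi^*$ on $\Omega$, and $\dist(z^j,\Omega)\to0$. Furthermore, $\zeta_j\leq\Delta_j\to0$, and \eqref{eq:zopt} gives $\vartheta(z^j)\leq2\lambda\|e^j\|$. The claim follows from Proposition~\ref{prop:KL}(b).
\end{proof}

\noindent
We split the indices according to whether the proximal gradient step removes more than half of the gap:
$$
	\mathcal R:=\{j\geq J\mid\zeta_j\geq\tfrac12\Delta_j\},\qquad
	\mathcal K:=\{j\geq J\mid\zeta_j<\tfrac12\Delta_j\}.
$$
On $\mathcal R$, the telescoping argument of \cite{AMA} applies. Infinite length can therefore only come from $\mathcal K$.

\begin{lem}\label{lem:split}
	Let $q:=1-c_1/6$ and $C_0:=6/(c_1p_{\min})$. Then:
	\begin{enumerate}
		\item For $j\in\mathcal K$, we have $\Delta_{j+1}\leq q\Delta_j$, $\Delta_j\leq6G\|e^j\|$ and $\|d^j\|\leq C_0\vartheta(x^j)$.
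		\item The series $\sum_{j\in\mathcal R}\|d^j\|$, $\sum_j\sqrt{\pred_j}$ and $\sum_j\|e^j\|$ converge.
	\end{enumerate}
\end{lem}

\begin{proof}
	(a) For $j\in\mathcal K$, Lemma~\ref{lem:compare}(a), (c) give $\Delta_j\leq6\Gamma_j\leq6\vartheta(x^j)\|e^j\|$, which contains the second claim. By \eqref{eq:decrease} and Lemma~\ref{lem:compare}(b),
	$$
		\Delta_j-\Delta_{j+1}\geq c_1\Gamma_j\geq\tfrac{c_1}{6}\Delta_j,\qquad
		c_1p_{\min}\|d^j\|\,\|e^j\|\leq\Delta_j\leq6\vartheta(x^j)\|e^j\|.
	$$

	(b) For $j\in\mathcal R$, the concavity of $\chi$ and Lemma~\ref{lem:compare}(d) yield
	$$
		\chi\big(\tfrac12\Delta_j\big)-\chi\big(\tfrac12\Delta_{j+1}\big)
		\geq\tfrac12\chi'(\zeta_j)(\Delta_j-\Delta_{j+1})\geq\frac{c_1}{4\lambda}\,\frac{\pred_j}{\|e^j\|}.
	$$
	Hence $\sum_{j\in\mathcal R}\pred_j/\|e^j\|<\infty$. By Lemma~\ref{lem:compare}(a), (b), this quotient is at least $p_{\min}\|d^j\|$ and at least $\sqrt{\lambda\pred_j/2}$. Along $\mathcal K$, the gaps decrease geometrically by (a), and $\pred_j\leq\Delta_j/c_1$. Thus the first two series converge. So does the third, since $\|e^j\|^2\leq2\pred_j/\lambda$.
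\end{proof}

\noindent
The next result explains the threshold. A long step is possible only if $\Delta_j/\mu_j$ is not small. If all steps are long, the model predicts almost the whole gap. A highly successful iteration then multiplies $\Delta_j$ by at most about $1-c_2$, while it multiplies $\mu_j$ by $\sigma_1$.

\begin{prop}\label{prop:liminf}
	If $\sigma_1+c_2\geq1$, then $\liminf_{j\to\infty}\|d^j\|=0$.
\end{prop}

\begin{proof}
	Suppose that $\|d^j\|\geq\delta>0$ for all large $j$. Then $\mathcal R$ is finite by Lemma~\ref{lem:split}(b). After increasing $J$, we therefore have, for all $j\geq J$,
	\begin{equation}\label{eq:long}
		\|d^j\|\geq\delta,\qquad\Delta_{j+1}\leq q\Delta_j,\qquad\|e^j\|\leq C_1\Delta_j,
	\end{equation}
	where $C_1:=1/(c_1p_{\min}\delta)$ comes from \eqref{eq:decrease} and Lemma~\ref{lem:compare}(b). Put
	$$
		\omega_j:=\frac{\max\{\zeta_j,0\}+\lambda\|e^j\|^2}{\Delta_j}.
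	$$
	Lemma~\ref{lem:compare}(b), (c) give
	\begin{equation}\label{eq:wholegap}
		\pred_j\geq(1-\omega_j)\Delta_j+\tfrac12\mu_j\delta^2.
	\end{equation}

	We claim that $\sum_j\omega_j<\infty$. The terms $\|e^j\|^2/\Delta_j\leq C_1^2\Delta_j$ are summable. For fixed $s>0$, only finitely many $j\geq J$ satisfy $\zeta_j>s$. For each of them, Lemma~\ref{lem:compare}(d) and \eqref{eq:long} imply
	$$
		1/\Delta_j\leq2\lambda C_1\chi'(\zeta_j)\leq2\lambda C_1\chi'(s).
	$$
	A finite sum of the numbers $1/\Delta_j$, $j\geq J$, is at most $1/(1-q)$ times its largest term. Consequently,
	$$
		\sum_{j\geq J}\frac{\max\{\zeta_j,0\}}{\Delta_j}
		=\int_0^{\Delta_J}\sum_{j\geq J:\ \zeta_j>s}\frac1{\Delta_j}\,ds
		\leq\frac{2\lambda C_1}{1-q}\,\chi(\Delta_J)<\infty,
	$$
	which proves the claim.

	Now let $E_j:=\Delta_j/\mu_j>0$. If $\rho_j\leq c_2$, then \eqref{eq:muj}, \eqref{eq:decrease} and Lemma~\ref{lem:step}(c) give $E_{j+1}\leq E_j-\frac12c_1\delta^2$. If $\rho_j>c_2$, then \eqref{eq:muj} and \eqref{eq:wholegap} give
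	$$
		E_{j+1}\leq\frac{\Delta_j-c_2\pred_j}{\sigma_1\mu_j}
		\leq\frac{1-c_2+c_2\omega_j}{\sigma_1}E_j-\frac{c_2\delta^2}{2\sigma_1}.
	$$
	Since $1-c_2\leq\sigma_1$, both cases lead to
	$$
		E_{j+1}\leq(1+\omega_j/\sigma_1)E_j-\tfrac12c_1\delta^2.
	$$
	The summability of $\{\omega_j\}$ shows that $\{E_j\}$ is bounded. Hence $E_{j+1}\leq E_j-\frac14c_1\delta^2$ for all large $j$, which contradicts $E_j>0$.
\end{proof}

\noindent
We can now state the three substitutes for \eqref{eq:upd}.

\begin{thm}\label{thm:conv}
	Let Assumption~\ref{ass:main} hold, and let the accepted iterations satisfy one of the following conditions:
	\begin{enumerate}
		\item $\sigma_1+c_2\geq1$, $f\in C^2$, and $\|(B_j-\nabla^2f(x^j))d^j\|/\|d^j\|\to0$.
		\item There is $K>0$ such that $H_j\succeq0$ and $\|y^j\|^2\leq K(d^j)^Ty^j$ for all $j$.
		\item There are $m>0$ and $\gamma\in[0,1)$ such that $H_j\succeq m\|r(x^j)\|^\gamma I$ for all $j$.
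	\end{enumerate}
	Then $\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to a stationary point of $\psi$.
\end{thm}

\begin{proof}
	It suffices to show $\sum_j\|d^j\|<\infty$, since $e^j\to0$ then gives the stationarity of the limit. By Lemmas~\ref{lem:split} and~\ref{lem:step}(a), there is a summable sequence $\{\varepsilon_j\}$ with
	\begin{equation}\label{eq:rec}
		\|d^{j+1}\|\leq C_0\|y^j-H_jd^j\|+\varepsilon_j\qquad(j\geq J).
	\end{equation}
	Indeed, take $\varepsilon_j:=\|d^{j+1}\|$ if $j+1\in\mathcal R$, and $\varepsilon_j:=0$ otherwise.

	(a) The Hessian is uniformly continuous on $X$. Hence there is $\delta>0$ such that $\|y^j-B_jd^j\|\leq\|d^j\|/(2C_0)$ for all large $j$ with $\|d^j\|\leq\delta$. The terms $\mu_j\|d^j\|\leq\sqrt{2\bar\mu\pred_j}$ are summable. For these $j$, \eqref{eq:rec} therefore gives
	\begin{equation}\label{eq:contract}
		\|d^{j+1}\|\leq\tfrac12\|d^j\|+\varepsilon_j'
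	\end{equation}
	with a summable sequence $\{\varepsilon_j'\}$. Eventually $\varepsilon'_j\leq\delta/2$, and Proposition~\ref{prop:liminf} provides arbitrarily large indices with $\|d^j\|\leq\delta$. By induction, $\|d^j\|\leq\delta$ and \eqref{eq:contract} hold from some index on. Summation proves the assertion.

	(b) Let $b^j:=e^{j+1}-e^j$. By \eqref{eq:zopt} and the monotonicity of $\partial\varphi$, we have $(y^j+\lambda b^j)^T(d^j+b^j)\leq0$. Since $\|y^j\|\leq\lambda\|d^j\|$, this implies $(d^j)^Ty^j\leq2\lambda\|d^j\|\,\|b^j\|$. Thus
	$$
		\|y^j\|\leq\sqrt{2K\lambda\|d^j\|\,\|b^j\|}\leq\frac{\|d^j\|}{2C_0}+C_0K\lambda\|b^j\|.
	$$
	Moreover, $0\preceq H_j\preceq\lambda I$ and Lemma~\ref{lem:step}(b) give $\|H_jd^j\|^2\leq2\lambda\pred_j$. Both $\|b^j\|$ and $\|H_jd^j\|$ are summable by Lemma~\ref{lem:split}(b). Hence \eqref{eq:rec} yields \eqref{eq:contract} for all $j\geq J$, and we sum as before.

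	(c) For $j\in\mathcal K$, we have $\|r(x^j)\|\geq\|e^j\|\geq\Delta_j/(6G)$. Lemma~\ref{lem:step}(b) and \eqref{eq:decrease} give
	$$
		\frac m2\Big(\frac{\Delta_j}{6G}\Big)^\gamma\|d^j\|^2\leq\pred_j\leq\frac{\Delta_j}{c_1}.
	$$
	So $\|d^j\|=O(\Delta_j^{(1-\gamma)/2})$ on $\mathcal K$, where the gaps decrease geometrically. The sum over $\mathcal R$ is finite by Lemma~\ref{lem:split}(b).
\end{proof}

\noindent
The inequality for $y^j$ in (b) is familiar from Powell's analysis of the BFGS method \cite{Pow76}. Condition (b) holds in two common situations.
\begin{itemize}
	\item All $B_k$ are positive semidefinite, and $B_{k+1}d^k=y^k$ after each accepted step. Then $K=M$ works, and $f$ may be nonconvex.
	\item The function $f$ is convex with a globally Lipschitz gradient, and $\varphi$ is a norm. The inequality then follows from the cocoercivity of $\nabla f$, and $\hat q_k$ has no minimizer unless $H_k\succeq0$. This covers arbitrary bounded symmetric matrices on the two convex test problems of \cite{KL}.
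\end{itemize}

\section{Nonconvergence Under an Error Bound Condition}\label{sec:examples}

We now show that the restrictions $\sigma_1+c_2\geq1$ and $\gamma<1$ are sharp. Both examples have the following properties.

\begin{ass}\label{ass:ex}
	The gradient $\nabla f$ is globally Lipschitz continuous, $\psi$ is coercive, every stationary point is a global minimizer, and $\dist(x,\X)\leq\tau\|r(x)\|$ holds on a neighbourhood of $\X$ for some $\tau>0$.
\end{ass}

\noindent
By the compactness of the sublevel sets, this implies Assumption~\ref{ass:EB} and the boundedness of all sequences of iterates. In particular, $\psi$ is a KL function.

Both constructions use the convex penalty
$$
	P(s):=2\dist(s,[0,1])+\dist(s,[0,1])^2.
$$
It satisfies $P(s)\geq s^2-1$, $\partial P(0)=[-2,0]$ and $\partial P(1)=[0,2]$. Its derivative is $2s-2$ for $s<0$ and $2s$ for $s>1$. On $[-2,3]$, the mapping $\prox_P$ is the projection onto $[0,1]$.

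\subsection{Exact Hessians Below the Threshold}

Let $\sigma_1+c_2<1$ and write $\sigma:=\sigma_1$. Choose $\alpha\in(0,1]$ with
\begin{equation}\label{eq:alpha}
	\frac{1-\sigma}{1+\alpha/4}>c_2,\qquad\text{and put}\qquad\kappa:=\frac{\alpha(1+\sigma)}{1+2\sigma}.
\end{equation}
Let $a_1,a_2,a_3\in C^\infty(\R)$ be constant outside a compact set and satisfy
$$
	|a_1|\leq1,\qquad a_2\geq\tfrac12,\qquad|a_3|\leq1,\qquad a_i(1-u)=(-1)^ia_i(u).
$$
Near $u=0$, we require
$$
	a_1(u)=1-\tfrac\alpha2u^2,\qquad a_2(u)=1+\sigma u+\sigma(\tfrac12+\sigma)u^2,\qquad a_3(u)=-\kappa.
$$
Such functions are obtained by cutting off the formulas for $a_1$, $a_2-1$, $a_3$ inside $(-\frac12,\frac12)$ and reflecting. Let $w\in C^\infty(\R)$ be odd with $0\leq w'\leq1$, $w(v)=v$ for $|v|\leq\frac18$, and $w'(v)=0$ for $|v|\geq\frac14$. For $x=(u,v)\in\R^2$, define
\begin{equation}\label{eq:ex1}
	f(u,v):=\sum_{i=1}^3\frac1i\,a_i(u)w(v)^i,\qquad\varphi(u,v):=P(u)+|v|.
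\end{equation}
Both functions are invariant under the isometry $T(u,v):=(1-u,-v)$. Hence the iteration with exact Hessians commutes with $T$.

\begin{lem}\label{lem:ex1EB}
	Problem \eqref{eq:ex1} satisfies Assumption~\ref{ass:ex} with $\X=[0,1]\times\{0\}$.
\end{lem}

\begin{proof}
	The function $f$ and each of its derivatives are bounded, and $\varphi$ is coercive. For $v>0$, we have $0<w\leq\frac14$ and therefore
	\begin{equation}\label{eq:slope}
		1+\partial_vf=(1-w')+w'\big(1+a_1+w(a_2+a_3w)\big)\geq\tfrac14w>0.
	\end{equation}
	By symmetry, no point with $v\neq0$ is stationary. Since $\nabla f(u,0)=(0,a_1(u))$, the point $(u,0)$ is stationary exactly if $u\in[0,1]$. As $\psi=0$ on this segment, all its points are global minimizers.

	Near $\X$, the first component of $x+r(x)$ lies in $[0,1]$. So the first component of $r(x)$ has modulus at least $\dist(u,[0,1])$. For $0<v\leq\frac18$, the second component of $x+r(x)$ is at most $\max\{0,v-\partial_vf-1\}\leq\frac34v$ by \eqref{eq:slope}. Together with symmetry, this gives $\dist(x,\X)\leq4\|r(x)\|$ near $\X$.
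\end{proof}

\begin{lem}\label{lem:onestep}
	There are $\bar t,C>0$ with the following property. Let $x^k=(0,t)$ with $0<t\leq\bar t$, let $B_k=\nabla^2f(x^k)$, and assume that
	$$
		\text{\upshape(i)}\ \ \mu_k=\alpha t\qquad\text{or}\qquad\text{\upshape(ii)}\ \ \mu_k\leq\tfrac12\alpha t.
	$$
	Then $\hat q_k$ has a unique global minimizer, the iteration is highly successful, and $x^{k+1}=(1,-t')$ with $t'>0$ and $|t'-\sigma t|\leq Ct^2$. In case {\upshape(i)}, $t'=\sigma t$ and $H_k\succ0$.
\end{lem}

\begin{proof}
	Write $\mu=\mu_k$ and $H=H_k$. All $O$-terms refer to $t\to0$ and are uniform in $\mu\in(0,\alpha t]$. For $t<\frac18$,
	$$
		\nabla f(0,t)=\begin{pmatrix}\frac12\sigma t^2\\1+t-\kappa t^2\end{pmatrix},\qquad
		H=\begin{pmatrix}\mu-\alpha t+\sigma(\frac12+\sigma)t^2&\sigma t\\\sigma t&1-2\kappa t+\mu\end{pmatrix}.
	$$

	In case (i), $H_{11}>0$ and $\det H=\frac12\sigma t^2+O(t^3)$, so $H\succ0$ for small $t$. For $d:=(1,-(1+\sigma)t)$, we compute
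	$$
		\nabla f(0,t)+Hd=\begin{pmatrix}\sigma t^2\big(\frac12+\frac12+\sigma-(1+\sigma)\big)\\
		1+t^2\big(\kappa(1+2\sigma)-\alpha(1+\sigma)\big)\end{pmatrix}=\begin{pmatrix}0\\1\end{pmatrix}.
	$$
	Since $(0,-1)\in\partial\varphi(1,-\sigma t)$, the vector $d$ is the unique minimizer.

	In case (ii), we express $\hat q_k$ in terms of the trial point $(u,v)=x^k+d$. Up to a constant, it equals
	\begin{equation}\label{eq:model}
		P(u)+\tfrac12H_{11}u^2-\tfrac12\sigma t^2u+|v|+v+t(\sigma u+\kappa t-\mu)v+\tfrac12H_{22}v^2.
	\end{equation}
	This function is coercive for small $t$. Let $(u,v)$ be a global minimizer. Minimality in $v$ gives
	$$
		|v|\leq t|\sigma u+\kappa t-\mu|/H_{22}=O(t)(1+|u|).
	$$
	The derivative of the smooth terms in \eqref{eq:model} with respect to $u$ is
	\begin{equation}\label{eq:du}
		H_{11}u+\sigma tv-\tfrac12\sigma t^2,
	\end{equation}
	which is also $O(t)(1+|u|)$. Since $|P'(u)|\geq1+|u|$ outside $[0,1]$, it follows that $u\in[0,1]$ and $v=O(t)$. Now $H_{11}\leq-\frac12\alpha t+O(t^2)<0$, so \eqref{eq:model} is strictly concave in $u\in[0,1]$. Its value at $u=1$ minus its value at $u=0$ is $\frac12H_{11}+O(t^2)<0$. Hence $u=1$, and minimization in $v$ gives $v=-t'$ with
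	$$
		t'=t\,\frac{\sigma+\kappa t-\mu}{1-2\kappa t+\mu}=\sigma t+O(t^2).
	$$

	It remains to check the tests. In both cases, $q_k(d^k)=-\frac12\alpha t+O(t^2)$, $\psi(0,t)=2t+O(t^2)$ and $\psi(1,-t')=\psi(0,t')$. Therefore
	$$
		\pred_k=(2+\tfrac\alpha2)t+O(t^2),\qquad\ared_k=2(1-\sigma)t+O(t^2).
	$$
	Moreover, $x^k+r(x^k)=\prox_\varphi(-\frac12\sigma t^2,-1+\kappa t^2)=(0,0)$. Thus $\|d^k\|\,\|r(x^k)\|=t+O(t^2)$. For small $t$, the first test in \eqref{eq:test} holds, and \eqref{eq:alpha} gives $\rho_k>c_2$.
\end{proof}

\begin{thm}\label{thm:ex1}
	For all admissible parameters with $\sigma_1+c_2<1$, there is a problem on $\R^2$ with $f\in C^\infty$ which satisfies Assumption~\ref{ass:ex} and has the following property. For all $x^0$ in a nonempty open set, Algorithm~\ref{alg} with $B_k=\nabla^2f(x^k)$ has uniquely solvable subproblems, performs only highly successful iterations, and generates a sequence with the two accumulation points $(0,0)$ and $(1,0)$. The same happens from a further starting point for which $H_k\succ0$ for all $k$.
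\end{thm}

\begin{proof}
	Consider \eqref{eq:ex1}. By symmetry, Lemma~\ref{lem:onestep} also applies at $(1,-t)$, where it leads to $(0,t')$. After decreasing $\bar t$, there is $C'>0$ such that
	$$
		t'\leq\frac{1+\sigma}2\,t,\qquad\frac{\sigma t}{t'}\leq1+C't,\qquad\exp\Big(\frac{2C'\bar t}{1-\sigma}\Big)\leq2.
	$$
	Assume first that $\mu_0\leq\alpha\bar t/16$. From $x^0=(0,\mu_0/\alpha)$, case (i) repeats forever. This proves the last assertion.

	Next, suppose that some iterate is $(0,t)$ or $(1,-t)$ with $0<t\leq\bar t$ and $\mu\leq\alpha t/4$. A step of type (ii) multiplies $\mu/t$ by $\sigma t/t'$. By the above bounds, any number of consecutive such steps multiplies this ratio by at most $2$. Hence case (ii) repeats forever, and the iterates accumulate at $(0,0)$ and $(1,0)$.

	From $x^0=(0,\bar t)$, we obtain $x^1=(1,-t_1)$ with $t_1<\bar t$ and $\mu_1\leq\alpha t_1/8$. Now perturb $x^0$. The first subproblem depends continuously on $x^0$ and remains uniformly coercive. For small perturbations, all its trial points are therefore close to $(1,-t_1)$. At the unperturbed solution, \eqref{eq:du} equals $H_{11}+O(\bar t^2)$ and lies in $(-2,0)$, provided $\bar t$ was chosen small enough. The corresponding derivative stays in this interval after the perturbation. Since $\partial P(u)$ meets $(0,2)$ only at $u=1$, the new trial point has $u=1$. It is unique by strict convexity in $v$. The tests for a highly successful iteration are strict inequalities and persist as well. Thus the preceding paragraph applies to $x^1$ for all $x^0$ in a neighbourhood of $(0,\bar t)$.

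	For larger $\mu_0$, multiply $f$ and $\varphi$ by $\Lambda\geq1$ such that $\mu_0/\Lambda\leq\alpha\bar t/16$. Compare this with the original problem and the initial parameter $\mu_0/\Lambda$. The trial steps and the ratios $\rho_k$ are the same, and $\pred_k$ is multiplied by $\Lambda$. By Proposition~\ref{prop:basic}(c), the norm of the residual is multiplied by a factor in $[1,\Lambda]$. Hence \eqref{eq:test} and Assumption~\ref{ass:ex} are preserved.
\end{proof}

\begin{cor}\label{cor:threshold}
	For admissible parameters and $B_k=\nabla^2f(x^k)$, the following statements are equivalent:
	\begin{enumerate}
		\item $\sigma_1+c_2\geq1$.
		\item Whenever $f\in C^2$ and $\psi$ is a KL function, every bounded infinite sequence generated by Algorithm~\ref{alg} has finite length and converges to a stationary point.
		\item Whenever $n=2$, $f\in C^\infty$ and Assumption~\ref{ass:ex} holds, every infinite sequence generated by Algorithm~\ref{alg} converges.
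	\end{enumerate}
\end{cor}

\begin{proof}
	The Hessians are bounded along a bounded sequence, so Theorem~\ref{thm:conv}(a) shows that (a) implies (b). Coercivity and Proposition~\ref{prop:KL}(a) show that (b) implies (c). Theorem~\ref{thm:ex1} shows that (c) implies (a).
\end{proof}

\subsection{Scalar Matrices and Arbitrary Parameters}

If $\sigma_1+c_2\geq1$, Proposition~\ref{prop:liminf} rules out a steady oscillation. The next example therefore alternates between two phases. In the first, many short steps make $\mu_k$ extremely small. In the second, the steps grow geometrically until their length is of order one.

\begin{thm}\label{thm:ex2}
	Let arbitrary admissible parameters be given.
	\begin{enumerate}
		\item There are a problem on $\R^4$ satisfying Assumption~\ref{ass:ex} and a starting point such that Algorithm~\ref{alg} with $B_k=0$ accepts every step and generates a nonconvergent sequence.
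		\item For every $m>0$ and $\gamma\geq1$, the same statement holds with a bounded sequence of scalar matrices satisfying $B_k\succeq m\|r(x^k)\|^\gamma I$.
	\end{enumerate}
\end{thm}

\begin{proof}
	Let $\varepsilon\in(0,\frac14]$ be sufficiently small, depending only on $c_1$ and $\sigma_1$. The constants in all $O$-terms below are absolute. Put $\nu:=1+2\log_2(1/\varepsilon)$. Since $(1-\varepsilon)^\nu\to1$ as $\varepsilon\to0$, we may assume
	\begin{equation}\label{eq:nu}
		(1-\varepsilon)^\nu>\sigma_1.
	\end{equation}
	Let $\beta:=0$ for part (a) and $\beta:=\varepsilon^2$ for part (b).
	\medskip

	\noindent\emph{Step 1: The sequence.}
	Write $x=(u_1,v_1,u_2,v_2)$. Each $x^k$ will be $(s_k,t_k,0,0)$ or $(0,0,s_k,t_k)$, starting with $x^0:=(0,\frac14,0,0)$. Put
	$$
		B_k:=\beta t_kI,\qquad h_k:=\beta t_k+\mu_k,\qquad d^k:=x^{k+1}-x^k.
	$$
	There are two types of steps. A \emph{slow step} keeps the occupied block and has
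	$$
		s_k=s_{k+1}=0,\qquad t_{k+1}=\Big(1-\frac{\varepsilon}{1+h_k}\Big)t_k,\qquad\mu_{k+1}=\sigma_1\mu_k.
	$$
	A \emph{jump} changes the occupied block and has
	$$
		t_{k+1}=\varepsilon^2t_k,\qquad
		s_{k+1}=\begin{cases}t_k&\text{if }s_k=0,\\\min\{1,2s_k\}&\text{if }0<s_k<1,\\0&\text{if }s_k=1.\end{cases}
	$$
	We take slow steps, at least one, until $\mu_k\leq\varepsilon^6t_k^\nu$. Then we jump until $s_k$ has returned to zero, and repeat.

	After a jump, we set $\mu_{k+1}:=\sigma_1\mu_k$ if $\rho_k>c_2$, and $\mu_{k+1}:=\mu_k$ otherwise. This is not circular. For the function defined in Step 2, $\rho_k$ depends only on $x^k$, $x^{k+1}$, $\mu_k$ and the type of step $k+1$, all of which are known at this stage.

	By \eqref{eq:nu}, the ratio $\mu_k/t_k^\nu$ decreases geometrically during slow steps, so each slow phase ends. If a phase of jumps starts at $t_k=\delta$, at most $\log_2(1/\delta)+2$ jumps precede its last one. Each of its jumps therefore has $t_k\geq\varepsilon^4\delta^\nu$, and hence $\mu_k\leq\varepsilon^2t_k$. With $S_k:=\max\{s_k,t_k\}\leq1$, every jump satisfies
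	\begin{equation}\label{eq:jump}
		h_k\leq2\varepsilon^2t_k,\qquad\|d^k\|\leq3S_k,\qquad\text{and either }s_k=0\text{ or }s_k\geq t_k.
	\end{equation}
	For all $k$, we have $t_{k+1}\leq(1-\varepsilon')t_k$ with $\varepsilon':=\varepsilon/(2+\mu_0)$. Both $s_k=0$ and $s_k=1$ occur infinitely often. Thus $\liminf_k\|x^k\|=0$ and $\limsup_k\|x^k\|=1$.
	\medskip

	\noindent\emph{Step 2: The functions.}
	Define $\Theta\in C^1(\R)$ by $\Theta=0$ on $(-\infty,0]$ and
	$$
		\Theta'(t_k):=\begin{cases}(1-\varepsilon)t_k&\text{if step $k$ is slow},\\0&\text{if step $k$ is a jump},\end{cases}
	$$
	with $\Theta'$ affine on each $[t_{k+1},t_k]$ and constant on $[t_0,\infty)$. Then $\Theta'$ is Lipschitz continuous with constant $1/\varepsilon'$, and $0\leq\Theta'(v)\leq(1-\varepsilon)\max\{v,0\}$. Put
	$$
		\tilde f(x):=\sum_{i=1}^2\big(u_iv_i-\Theta(v_i)\big),\qquad
		\varphi(x):=\sum_{i=1}^2\big(P(u_i)+P(v_i)+\tfrac12v_i^2\big).
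	$$
	For a jump $k$, let $n^k$ be the unit vector of the coordinate which carries $t_{k+1}$, and let
	$$
		p^k:=-h_kd^k-t_{k+1}n^k.
	$$
	By \eqref{eq:jump}, $\|p^k\|\leq7\varepsilon^2t_k$. Fix $W\in C^\infty(\R^4)$ with support in the open unit ball and $W=1$ near the origin. With $R_k:=\varepsilon't_k/2$, define
	$$
		f:=\tilde f+g,\qquad g(x):=\sum_{k\text{ jump}}(p^k)^T(x-x^k)\,W\Big(\frac{x-x^k}{R_k}\Big).
	$$
	The balls of radius $R_k$ about the points $x^k$ are pairwise disjoint, since $\|x^k-x^l\|\geq t_k-t_l\geq\varepsilon't_k$ for $l>k$. The $k$-th summand has a gradient of size $O(\varepsilon^2t_k)$ and a Hessian of size $O(\varepsilon^2/\varepsilon')$. Hence the series converges in $C^1$, and $\nabla f$ is globally Lipschitz continuous. We have $g(x^k)=0$ for all $k$. The gradient $\nabla g(x^k)$ is $p^k$ for a jump and zero for a slow step.
	\medskip

	\noindent\emph{Step 3: The error bound.}
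	Let $\tilde r$ be the residual of $\tilde f+\varphi$. This problem separates into two identical blocks $(u,v)$. It is coercive, since each block is at least $uv+u^2+v^2-2$. Stationarity of a block means
	$$
		-v\in\partial P(u),\qquad-u-(v-\Theta'(v))\in\partial P(v).
	$$
	If $v>0$, we obtain successively $u<0$, $v=2-2u>2$ and $-u\geq2v$, which is impossible. If $v<0$, we obtain $u=2-3v>2$ and $v=-2u$, which is impossible as well. For $v=0$, the conditions reduce to $u\in[0,1]$. The stationary set is therefore
	$$
		Z:=\{x\mid u_1,u_2\in[0,1],\ v_1=v_2=0\}.
	$$

	Let $U$ be the neighbourhood of $Z$ given by $\dist(u_i,[0,1])\leq\frac12$ and $|v_i|\leq\frac12$. On $U$, the two residual components of a block satisfy
	\begin{equation}\label{eq:res}
		\tilde r_u=\prox_P(u-v)-u,\qquad\tilde r_v=-\min\big\{v,\tfrac12(u+v-\Theta'(v))\big\},
	\end{equation}
	and $\prox_P(u-v)\in[0,1]$. Thus $\dist(u,[0,1])\leq|\tilde r_u|$. If $v\leq0$, then $|v|\leq|\tilde r_v|$. If $v>0$, then $u\geq-|\tilde r_u|$ and $v-\Theta'(v)\geq\varepsilon v$ give $\varepsilon v\leq2|\tilde r_v|+|\tilde r_u|$. Altogether,
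	$$
		\dist(x,Z)\leq\frac4\varepsilon\|\tilde r(x)\|\qquad(x\in U).
	$$
	The $k$-th ball from Step 2 lies in $U$ and has distance at least $t_k/2$ from $Z$. On it, we have $\|\tilde r\|\geq\varepsilon t_k/8$ and $\|\nabla g\|=O(\varepsilon^2t_k)$. For small $\varepsilon$, it follows that
	$$
		\|r(x)-\tilde r(x)\|\leq\|\nabla g(x)\|\leq\tfrac12\|\tilde r(x)\|\qquad(x\in\R^4).
	$$
	Hence $\X=Z$, and the error bound holds on $U$ with $\tau=8/\varepsilon$. Since $\psi$ is coercive and vanishes on $Z$, Assumption~\ref{ass:ex} is satisfied.
	\medskip

	\noindent\emph{Step 4: Slow steps.}
	All subproblems are strongly convex, so it suffices to check their optimality conditions and the tests. By symmetry, we assume that $x^k$ occupies the first block, and we drop the index from $s_k,t_k,h_k,S_k$.

	For a slow step, $\nabla f(x^k)=(t,-(1-\varepsilon)t,0,0)$ and $d^k=(0,-\ell,0,0)$ with $\ell:=\varepsilon t/(1+h)$. The optimality condition holds because $-t\in\partial P(0)$ and
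	$$
		-(1-\varepsilon)t-h\ell+(t-\ell)=0.
	$$
	Furthermore, $\|r(x^k)\|=\varepsilon t/2$ by \eqref{eq:res}, and
	\begin{align*}
		\pred_k&=\varepsilon t\ell-\tfrac12(1+\beta t)\ell^2\geq\tfrac12\varepsilon t\ell=\|d^k\|\,\|r(x^k)\|,\\
		\ared_k&=\int_{t-\ell}^t\big(v-\Theta'(v)\big)\,dv\geq\varepsilon t\ell-\tfrac12\varepsilon\ell^2\geq\pred_k.
	\end{align*}
	The iteration is therefore highly successful, as prescribed in Step 1.
	\medskip

	\noindent\emph{Step 5: Jumps.}
	For a jump, $\nabla f(x^k)=(t,s,0,0)+p^k$ and $d^k=(-s,-t,s_{k+1},t_{k+1})$. The optimality condition holds because
	$$
		-\nabla f(x^k)-hd^k=(-t,-s,0,t_{k+1})\in\partial\varphi(0,0,s_{k+1},t_{k+1}).
	$$
	On $[t_{k+1},t]$, we have $0\leq\Theta'\leq t_{k+1}$. Together with \eqref{eq:jump}, this gives
	$$
		\pred_k=2st+\tfrac12t^2+O(\varepsilon^2St),\qquad\ared_k=st+\tfrac12t^2+O(\varepsilon^2St).
	$$
	Hence $\rho_k\geq\frac12-O(\varepsilon^2)>c_1$ for small $\varepsilon$.

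	If $s=0$, then $\|\tilde r(x^k)\|=t/2$ by \eqref{eq:res}, and $\|d^k\|^2=(2+\varepsilon^4)t^2$. If $s\geq t$, then $\|\tilde r(x^k)\|=\sqrt2\,t$ and $\|d^k\|^2\leq(6+\varepsilon^4)s^2$. Since $\|r(x^k)-\tilde r(x^k)\|\leq\|p^k\|$, we obtain
	$$
		\tfrac12\|d^k\|\,\|r(x^k)\|\leq O(\varepsilon^2St)+\begin{cases}\frac{\sqrt2}4t^2&\text{if }s=0,\\[2pt]\sqrt3\,st&\text{if }s\geq t.\end{cases}
	$$
	For small $\varepsilon$, this is less than $\pred_k$. As $p_{\min}<\frac12$, the jump is accepted.
	\medskip

	\noindent\emph{Step 6: Conclusion.}
	Algorithm~\ref{alg} generates the sequence from Step 1, which proves (a). For (b), note that $B_k=\varepsilon^2t_kI$ and $\|r(x^k)\|\leq2t_k\leq1$ for all $k$. Let $\theta:=\min\{1,\varepsilon^2/(2m)\}$, and replace $f$, $\varphi$, $x^0$ by $\theta^2f(\cdot/\theta)$, $\theta^2\varphi(\cdot/\theta)$, $\theta x^0$. With the same matrices, steps and residuals are multiplied by $\theta$, and both reductions by $\theta^2$. All decisions of the algorithm are thus unchanged, and now
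	$$
		B_k\succeq m\|r(x^k)\|I\succeq m\|r(x^k)\|^\gamma I.
	$$
	This proves (b).
\end{proof}

\section{Final Remarks}\label{sec:final}

Uniform positive definiteness cannot simply be deleted from \cite[Theorem 5.5]{KL}, for any choice of parameters. Under Assumption~\ref{ass:main}, it can be replaced by each of the conditions in Theorem~\ref{thm:conv}. The restrictions $\sigma_1+c_2\geq1$ and $\gamma<1$ in that theorem are best possible.

The counterexamples concern the convergence of the sequence only. Their objective values tend to the minimum and their residuals tend to zero, in agreement with the global theory of \cite{KL}. In Theorem~\ref{thm:ex1}, the open set of starting points leads to nonconvex subproblems, which (S.2) permits. For strongly convex subproblems, we exhibited one particular starting point. In Theorem~\ref{thm:ex2}, $f$ has a Lipschitz gradient but is not of class $C^2$.

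Unlike \cite[Theorem 5.5]{KL}, our positive results assume bounded iterates, which is automatic for coercive objectives. They also retain the assumption that $\{B_k\}$ is bounded. We leave open whether \eqref{eq:threshold} is sufficient for bounded indefinite secant matrices on nonconvex problems when the Dennis--Mor\'e condition fails.

\end{document}
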